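# When Can Rounding Replace Noise? The Optimal Membership Inference Security of Post-Training Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantization discards information about a trained model, which suggests that it may protect the training data. We determine how much protection against membership inference a deterministic, public quantizer can guarantee. Consider a model with $d\ge n$ weights, trained on $n$ samples, that moves by at most $s$ in root mean square when one sample is removed. Quantize it in blocks of $k$ weights with error $\sigma$ per weight, and let $\mu=s/\sigma$. For the best quantizer, the largest advantage over all such learning procedures, data distributions and attacks is, up to universal constants,
$$\min\Big\{1,\ \mu+\Big(\frac{\mu d}{n\sqrt k}\Big)^{1/3}+\sqrt{\frac{d\log(2k)}{nk}}\Big\}.$$
For $k=d$ and fixed $\mu$ we find the exact limit. When $n\ll d\ll n^2$, one nearest-neighbor quantizer makes membership inference as hard as testing $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$. No perturbation of the same size does better, including Gaussian noise. When $d\gg n^2$, every deterministic quantizer fails completely on some stable procedure, whereas Gaussian noise does not.

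## 1 INTRODUCTION

Models are routinely rounded to low precision before release. The rounding error resembles the noise added by a privacy mechanism, and its cost in accuracy has already been accepted. One would like it to provide privacy as well.

The difficulty is that noise is secret, while a quantizer is a public deterministic map. It distinguishes perfectly between two nearby models on opposite sides of a cell boundary, and training may end near many boundaries at once. The training procedure may also be adapted to the quantizer, or even written to leak (Song et al., 2017).

Aubinais et al. (2026) studied this question through Membership Inference Security (MIS), which measures resistance to the best possible attack. For minimizers of an empirical loss over a codebook, they bound the leakage by twice the probability of missing the best codeword. This certifies security when the released model is asymptotically constant. They leave open the design of a quantizer that is both accurate and secure.

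We treat quantizers applied to the output of an arbitrary stable procedure. The released model may then carry a number of bits about the data that is proportional to $n$. The quantizer is fixed first, and the procedure, the distribution and the attack may all depend on it.

### 1.1 Our contributions

- We determine the minimax advantage of membership inference against quantized models, up to universal constants, for all $d\ge n$, all block lengths and all precisions (Theorem 3.2).
- We prove that rounding attains the exact Gaussian limit when $n\ll d\ll n^2$, that no randomized perturbation improves on it, and that rounding breaks down when $d\gg n^2$ (Theorem 3.3).
- We bound the entropy of a quantized model through two geometric parameters of the codebook (Theorem 3.4). As an application, we obtain accurate and secure quantized learners for convex Lipschitz problems with $d=o(n^2)$ (Section 4).

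### 1.2 Related work

**Membership Inference Attacks.** Aubinais et al. (2023) introduced the MIS. For released means, the Gaussian form of the optimal test goes back to Sankararaman et al. (2009), and Dwork et al. (2015) showed that correlation attacks survive distortion. Our lower bound of order $\mu$ is an attack of this type. We also use the supersample construction of Steinke and Zakynthinou (2020).

**Quantization and Privacy.** Evidence on deterministic quantizers is mostly empirical (Fu et al., 2026). Differential privacy needs randomness, and the Gaussian mechanism (Dong et al., 2022) is our benchmark. A randomly drawn rounding scheme can separate two given points with probability $O(\|x-x'\|/\sigma)$ (Kindler et al., 2008; Hopkins et al., 2024). This gives an average advantage $O(\mu)$ for a procedure chosen independently of the scheme. Our lower bounds show that this guarantee cannot hold in general for a fixed scheme.

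**Geometry of rounding.** Vander Woude et al. (2023) study how many cells of a partition a small ball must meet. Canonne et al. (2025) and Ghentiyala et al. (2026) use such partitions to reduce the randomness of private mechanisms.

The closest construction to ours is that of Ghentiyala et al. With cells of radius $\rho$, a ball of radius $r$ meets $\mathrm{poly}(d)e^{O(dr/\rho)}$ of them, which is essentially optimal. A stable model fluctuates at scale $r=s\sqrt n$, so counting cells bounds the advantage by order $(\mu^2d/n)^{1/4}+\sqrt{\log(2d)/n}$. This is vacuous for $d\ge n/\mu^2$. For small $\mu$, our bound is informative up to $d\approx n^2/\mu^2$.

Our codebook is also a periodic random covering in the manner of Erdős and Rogers (1962). It has in addition a list-decoding property of the kind studied by Zhang and Vatedka (2019).

## 2 BACKGROUND AND NOTATIONS

### 2.1 Notations

The dataset $S=(z_1,\dots,z_n)$ is i.i.d. from a distribution $P$ on a space $\mathcal Z$. The sample $z_0\sim P$ and the uniform index $I\in[n]$ are independent of $S$. A **learning procedure** is a measurable map $\mathcal A:\bigcup_n\mathcal Z^n\to\mathbb R^d$.

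Norms are Euclidean, $\mathbb B(x,r)$ is a closed ball, and logarithms are natural. The letters $C,c$ denote positive universal constants, except where $c$ ranges over a codebook.

### 2.2 Membership inference security (MIS)

Let $W$ be the released model. An **attack** is a measurable, possibly randomized map $\phi:\mathbb R^d\times\mathcal Z\to\{0,1\}$. For $\gamma>0$, set
$$\mathrm{TPR}=\mathbb E\phi(W,z_I),\qquad \mathrm{FPR}=\mathbb E\phi(W,z_0),\qquad \mathrm{Adv}_\gamma=\sup_\phi\,(\mathrm{TPR}-\gamma\,\mathrm{FPR}).$$
With membership probability $\eta$ and weight $\lambda$ on true positives, the MIS of Aubinais et al. (2023) is
$$\mathrm{MIS}=\frac{1-\mathrm{Adv}_\gamma}{\min(1,\gamma)},\qquad \gamma=\frac{1-\eta}{\lambda\eta}.$$
One has $1-\mathrm{MIS}\le\mathrm{Adv}_1$, with equality for $\gamma=1$ (Aubinais et al., 2026).

The advantage in testing $\mathcal N(x,1)$ against $\mathcal N(0,1)$ is
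$$\delta_\gamma(x)=\sup_{y\in\mathbb R}\{\Phi(x-y)-\gamma\Phi(-y)\},\qquad x\ge0,$$
where $\Phi$ is the standard normal distribution function. The function $\delta_\gamma$ is nonnegative, nondecreasing and 1-Lipschitz, and $\delta_1(x)=2\Phi(x/2)-1$ is concave.

### 2.3 Stability

Let $S^{-i}$ be the dataset without $z_i$. The **leave-one-out displacement** is
$$D=\|\mathcal A(S)-\mathcal A(S^{-I})\|.$$
The pair $(P,\mathcal A)$ is **$s$-stable** if $\mathbb ED^2\le s^2$. It is **uniformly $s$-stable** if $D\le s$ for every dataset and index.

Our security guarantees need only the first condition, and our counterexamples satisfy the second. The procedure may use an independent random seed, shared by the two terms of $D$.

## 3 OPTIMAL MIS OF QUANTIZED PROCEDURES

### 3.1 Quantization

**Definition 3.1.** Let $k$ divide $d$. A **$(k,\sigma)$-quantizer** $\mathcal Q$ splits the weights into $d/k$ blocks. To block $j$ it applies a measurable map $Q_j:\mathbb R^k\to\mathbb R^k$ with countable range and $\|Q_j(x)-x\|\le\sigma\sqrt k$. The released model is $W=\mathcal Q(\mathcal A(S))$.

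Scalar rounding has $k=1$, and $k=d$ allows any vector quantizer. A fixed rotation before quantization changes none of our results. Throughout, $\mu=s/\sigma>0$.

### 3.2 The minimax advantage

**Theorem 3.2.** *Let*
$$\Delta=\mu+\Big(\frac{\mu d}{n\sqrt k}\Big)^{1/3}+\sqrt{\frac{d\log(2k)}{nk}}.$$

*(a) There is a nearest-neighbor $(k,\sigma)$-quantizer $\mathcal Q^\star$, depending only on $(d,k,\sigma)$, such that for all $n$ and $s$, every $s$-stable pair satisfies*
$$1-\mathrm{MIS}\le\mathrm{Adv}_1\le C\Delta.$$

*(b) If $d\ge n$, then for every $(k,\sigma)$-quantizer some uniformly $s$-stable pair satisfies*
$$\mathrm{Adv}_1\ge c\min(1,\Delta).$$

The procedures in (b) are symmetric in the samples. Their output blocks have norm at most $C\sigma\sqrt k$, and the error bound on the quantizer is used only in that region. The theorem therefore also applies to finite codebooks.

The first term of $\Delta$ is what Gaussian noise would leak. The other two are the cost of determinism. The third does not depend on $\sigma$: when $d\ge n$, a quantizer with bounded block length cannot guarantee a vanishing advantage, however coarse it is.

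### 3.3 Asymptotic theorem

**Theorem 3.3.** *Fix $\mu,\gamma>0$, take $k=d=d_n$, and let $n\to\infty$.*

*(a) If $d/n\to\infty$ and $d/n^2\to0$, then the same quantizer $\mathcal Q^\star$ satisfies, uniformly over $s$-stable pairs,*
$$\mathrm{Adv}_\gamma\le\mathbb E\,\delta_\gamma(D/\sigma)+o(1).$$

*(b) Let $d/n\to\infty$, and let $\mathcal M$ be any possibly randomized map such that, for each $\epsilon>0$,*
$$\sup_x\mathbb P\big(\|\mathcal M(x)-x\|>(1+\epsilon)\sigma\sqrt d\big)\to0.$$
*For some uniformly $s$-stable pair, releasing $\mathcal M(\mathcal A(S))$ gives $\mathrm{Adv}_\gamma\ge\delta_\gamma(\mu)-o(1)$.*

*(c) If $d/n^2\to\infty$, then for every $(d,\sigma)$-quantizer some uniformly $s$-stable pair has $\mathrm{Adv}_\gamma\to1$.*

Taking the infimum over uniformly $s$-stable pairs, we obtain
$$\sup_{\mathcal Q}\ \inf_{(P,\mathcal A)}\mathrm{MIS}\ \longrightarrow\ \begin{cases}\dfrac{1-\delta_\gamma(\mu)}{\min(1,\gamma)}&\text{if } n\ll d\ll n^2,\\[2mm] 0&\text{if } d\gg n^2.\end{cases}$$
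For $\gamma=1$, concavity gives the same limits over all $s$-stable pairs.

Part (b) covers the addition of $\mathcal N(0,\sigma^2I_d)$ noise. That mechanism has $\mathrm{Adv}_\gamma\le\delta_\gamma(2\mu)<1$ for uniformly $s$-stable pairs in every dimension, since replacing a sample moves the model by at most $2s$. Thus $d\approx n^2$ is the threshold at which rounding ceases to replace noise.

Part (a) also supplies an attack-free indicator, $\mathbb E\delta_\gamma(D/\sigma)$, which depends only on leave-one-out displacements.

### 3.4 A geometric criterion for security

Normalize $\sigma=1$. For a codebook $\mathcal C\subset\mathbb R^k$, define the **overlap** $m$ and the **crowding** $\kappa$ by
$$m=\sup_x\#\big(\mathcal C\cap\mathbb B(x,\sqrt k)\big),\qquad \kappa^2=\sup_x\sum_{c\in\mathcal C}\Big(1-\frac{\|c-x\|^2}{k}\Big)_+^2 .$$
Then $1\le\kappa^2\le m$. For a function $f$ of $n$ independent variables, let $\mathcal E(f)=\sum_i\mathbb E\|f-\mathbb E_if\|^2$, where $\mathbb E_i$ averages over variable $i$.

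**Theorem 3.4.** *Let $Q:\mathbb R^k\to\mathcal C$ satisfy $\|Q(x)-x\|\le\sqrt k$, and let $U$ be uniform on $\{1,2\}^n$. For every $f:\{1,2\}^n\to\mathbb R^k$, the Shannon entropy satisfies*
$$H\big(Q(f(U))\big)\le C\Big[\log(2km)+\mathcal E(f)+\big(k\,\mathcal E(f)\log(e\kappa)\big)^{1/3}\Big].$$

The reason is hypercontractivity. If the output has large entropy, then resampling a few inputs already produces many different codewords. These cannot all crowd around their average. The rounding error therefore oscillates rapidly with the data, and a stable procedure cannot correlate with it.

Our codebook has bounded $\kappa$. Any covering with polynomial overlap satisfies Theorem 3.2(a) with an extra factor $(\log 2k)^{1/6}$ in the middle term. This includes the lattice coverings with $m=O(k^3)$ of Ordentlich et al. (2023, Theorem 1.2).

## 4 SECURITY AND PERFORMANCE

**Bit rate.** For $k=d$, our codebook has overlap $m=O(d\log2d)$. Comparing volumes, $\mathcal Q^\star$ uses at most $m(2+R/\sigma)^d$ codewords on a ball of radius $R\sqrt d$. Any quantizer with the same error needs at least $(R/\sigma)^d$. At high resolution, optimal security therefore costs a vanishing number of extra bits per weight.

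**Example 4.1 (Convex learning).** Let $\ell(\cdot,z)$ be convex and 1-Lipschitz on $\mathbb R^d$, and let
$$\mathcal A(S)=\arg\min_\theta\ \frac1n\sum_{z\in S}\ell(\theta,z)+\frac\alpha2\|\theta\|^2,$$
keeping the factor $1/n$ when a sample is removed. Strong convexity gives uniform $1/(\alpha n)$-stability. The expected excess risk relative to the unit ball is at most $\alpha/2+2/(\alpha n)$ (Shalev-Shwartz and Ben-David, 2014, Corollary 13.8).

Apply $\mathcal Q^\star$ with $k=d$ and $\sigma=\alpha/\sqrt d$. The risk increases by at most $\alpha$, and $\mu=\sqrt d/(\alpha^2n)$. If $d=o(n^2)$ and $\alpha\to0$ slowly enough, the excess risk bound tends to $0$ and $\mathrm{MIS}\to1$, uniformly over losses and distributions.

**Example 4.2 (Scalar rounding).** Let $z$ be uniform on $\{\pm1\}^d$ and $\mathcal A(S)=sd^{-1/2}\sum_iz_i$. Round each coordinate to a grid of step $2\sigma$ with an independent, uniform, public offset. Fix $\mu$ and let $d/n\to\infty$. Then $\mathrm{MIS}\to0$ in probability over the offsets.

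Indeed, put $S_j=\sum_iz_{ij}$. With probability tending to one, $d'\ge\mu\sqrt{nd}/4$ coordinates have a rounding threshold that reveals $\xi_j=\mathrm{sign}(S_j-t_j)$ with $|t_j|\le\sqrt n/2$. For each of them,
$$\mathbb E[z_{1j}\xi_j]=\tfrac2n\,\mathbb E[S_j\mathbf 1\{S_j>t_j\}]\ge c/\sqrt n.$$
The correlation of $\xi$ with the test point is a sum of $d'$ independent signs. Its mean is $0$ for a non-member and at least $cd'/\sqrt n\gg\sqrt{d'}$ for a member. Chebyshev's inequality concludes.

## 5 CONCLUSION, LIMITATIONS AND PERSPECTIVES

A fixed public quantizer can protect every stable procedure as well as Gaussian noise does. This requires long blocks, and stops being possible at about $n^2$ weights.

The MIS averages over the data, so these guarantees are not differential privacy. The additive error in Theorem 3.3 also leaves open the behavior at vanishing false positive rates. The guarantees need stability in parameter space, which deep networks may lack, and they do not cover codebooks calibrated on the private data. The procedures that realize the last two terms of $\Delta$ and Theorem 3.3(c) are tailored to the quantizer.

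Finally, we only know how to evaluate $\mathcal Q^\star$ in time exponential in $k$. Efficient quantizers with the same guarantees, and the exact limit when $d\asymp n^2$, remain to be found.

---

# Supplementary Materials

## A Notations and classical results

We rescale so that $\sigma=1$ and $s=\mu$.

For $N\ge2$, let $Z=(z_{i,a})$ be an $n\times N$ table of independent samples from $P$. The random seed, if any, is included in $Z$. Let $U$ be uniform on $[N]^n$ and independent of $Z$, and take $S=(z_{i,U_i})_i$.

Given $Z$, put $f(u)=\mathcal A((z_{i,u_i})_i)$. Let $f^{-i}(u)$ be the output with sample $i$ removed, and $D_i=\|f-f^{-i}\|$. Since $f^{-i}$ does not depend on $u_i$,
$$\mathcal E(f)\le\sum_i\mathbb E_UD_i^2,\qquad \mathbb E_Z\sum_i\mathbb E_UD_i^2\le n\mu^2.\tag{1}$$
We write $\|f\|_2^2=\mathbb E_U\|f(U)\|^2$. In the orthogonal Hoeffding decomposition $f=\sum_{T\subseteq[n]}f_T$, we have $\mathcal E(f)=\sum_T|T|\,\|f_T\|_2^2$.

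We use four classical results.

**(T1)** (Bonami, 1970.) For $N=2$ and $r\in[0,1]$, the Markov operator $\mathsf T_rg=\sum_Tr^{|T|}g_T$ satisfies $\|\mathsf T_rg\|_2\le\|g\|_{1+r^2}$ for real $g$.

**(T2)** (Borell, 1982, with exponents $\tau$ and $0$.) Let $G,G'$ be independent standard Gaussian vectors and $\tau\in(0,1)$. For measurable $F$ bounded between positive constants,
$$\tfrac1\tau\log\mathbb EF(G)^\tau\le\mathbb E\log\mathbb E\big[F(\sqrt{1-\tau}\,G+\sqrt\tau\,G')\mid G\big].$$

**(T3)** (Rogers, 1963.) In $\mathbb R^k$, a ball of radius $x\ge1$ can be covered by at most $Ck^3x^k$ unit balls.

**(T4)** (Minkowski–Hlawka; Hlawka, 1943.) For every $R>0$ there is a lattice in $\mathbb R^d$ with minimum distance at least $R$ and covolume at most $\mathrm{vol}\,\mathbb B(0,R)$.

## B Construction of the codebook

Let $\rho=\sqrt d$, and fix a lattice $\Gamma$ from (T4) with $R=8\rho$. Balls of radius $3\rho$ embed in the torus $\mathbb R^d/\Gamma$. Comparing volumes, the torus has an $\epsilon\rho$-net of size at most $(16/\epsilon)^d$ for $\epsilon\le1$. Put
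$$M=4d\log(32d),\qquad \Lambda=M/\mathrm{vol}\,\mathbb B(0,\rho).$$

**Proposition B.1.** *Let $\mathcal H$ be a countable family of measurable functions $h:\mathbb R^d\to[0,1]$, each supported in a ball of radius $3\rho$. Let $p_h>0$ satisfy $\sum_hp_h\le1$. There is a $\Gamma$-periodic set $\mathcal C$ with covering radius at most $\rho$, overlap $m\le5M$ and crowding $\kappa\le C$, such that*
$$\sum_{c\in\mathcal C}h(c)\le2\Lambda\int h+\log(4/p_h)\qquad\text{for all }h\in\mathcal H.\tag{2}$$

*Proof.* Lift a Poisson process of intensity $\Lambda$ from the torus to $\mathbb R^d$. For any $[0,1]$-valued $h$ supported in a ball of radius $3\rho$,
$$\mathbb Ee^{\sum_ch(c)}=e^{\Lambda\int(e^h-1)}\le e^{2\Lambda\int h}.\tag{3}$$
By Markov's inequality, (2) fails with probability at most $1/4$.

*Covering and overlap.* Take an $\epsilon\rho$-net with $\epsilon=1/(2d)$. A ball of radius $(1-\epsilon)\rho$ is empty with probability at most $e^{-M/2}$. A ball of radius $(1+\epsilon)\rho$ has mean count at most $2M$, so by (3) its count exceeds $5M$ with probability at most $e^{-M}$. A union bound over the $(32d)^d$ net points gives both properties, except with probability at most $1/16$.

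*Crowding.* Let $\epsilon_0=4(\log M)/d$, and consider $\epsilon=2^{-j}\ge\epsilon_0$ with $j\ge1$. A ball of radius $(1-\epsilon/2)\rho$ has mean count at most $Me^{-d\epsilon/2}\le e^{-d\epsilon/4}$. A Poisson variable of mean $a$ is at least $l$ with probability at most $a^l$. The count therefore reaches
$$l_\epsilon=\lceil8\epsilon^{-1}\log(32/\epsilon)\rceil$$
with probability at most $(\epsilon/32)^{2d}$.

Take a union bound over an $(\epsilon\rho/2)$-net and over $j$. Except with probability at most $1/32$, every ball of radius $(1-\epsilon)\rho$ contains at most $l_\epsilon$ codewords, for all these $\epsilon$. Grouping the codewords by the dyadic size of $1-\|c-x\|/\rho$ gives
$$\kappa^2\le C\sum_{j\ge1}4^{-j}l_{2^{-j}}+C\epsilon_0^2M\le C.$$
The failure probabilities sum to less than one. ∎

The quantizer $\mathcal Q^\star$ maps each block to a nearest point of this codebook, built in dimension $k$. The family $\mathcal H$ depends only on the dimension. It is specified in Section D and plays no role in Section C.

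## C Proofs of Theorem 3.4 and Theorem 3.2(a)

### Proof of Theorem 3.4

Translate so that $\mathbb Ef=0$. Write $\mathcal E=\mathcal E(f)$, $W=Q(f(U))$ and $p_c=\mathbb P(W=c)$. Put
$$a=2\log(2k\kappa)+\big(k\mathcal E\log(e\kappa)\big)^{1/3}.$$
Call $c$ *light* if $0<p_c\le e^{-a}$, and let $B$ be the event that $W$ is light. Define
$$V=W\mathbf 1_B,\qquad X=\mathbb E[(\|W\|^2-k)\mathbf 1_B].$$
For nonnegative weights $w_c$ of total mass at most one and any $v\in\mathbb R^k$, Cauchy–Schwarz gives
$$\sum_cw_c(k-\|c-v\|^2)_+\le k\min\{1,\kappa\|w\|_{\ell^2}\}.\tag{4}$$

**Step 1: the entropy is controlled by $X$.** By (T3) and $xe^{-(x^2-1)/2}\le1$,
$$\sum_ce^{-(\|c\|^2-k)_+/2}=k\int_1^\infty\#\big(\mathcal C\cap\mathbb B(0,x\sqrt k)\big)\,xe^{-k(x^2-1)/2}\,dx\le A,$$
where $A=Ck^4m\ge1$.

Put $q_c=A^{-1}e^{-(\|c\|^2-k)_+/2}$. Summing $p_c\log(q_c/p_c)\le q_c$ over light codewords gives at most $1$. The other codewords contribute at most $a$ to the entropy. Hence
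$$H(W)\le a+1+\log A+\tfrac12\mathbb E[(\|W\|^2-k)_+\mathbf 1_B].$$
Apply (4) with $v=0$ to the light probabilities, whose $\ell^2$ norm is at most $e^{-a/2}$. The last expectation is then at most $X+k\kappa e^{-a/2}\le X+1$. Thus
$$H(W)\le a+2+\log A+X/2.\tag{5}$$

**Step 2: $V$ has little weight on low degrees.** For light $c$, set $w_c(u)=\mathsf T_r\mathbf 1_{\{W=c\}}(u)$, and let $v=\mathsf T_rV(u)=\sum_cw_cc$. Since $\sum_cw_c\le1$,
$$\|v\|^2\le\sum_cw_c\big(\|c\|^2-\|c-v\|^2\big)\le\sum_cw_c(\|c\|^2-k)+k\min\{1,\kappa\|w\|_{\ell^2}\}.$$
By (T1),
$$\mathbb E\|w\|_{\ell^2}^2\le\sum_{c\text{ light}}p_c^{2/(1+r^2)}\le e^{-a(1-r^2)/2}.$$
Averaging over $u$ and using Jensen's inequality gives
$$\|\mathsf T_rV\|_2^2\le X+k\min\{1,\kappa e^{-a(1-r^2)/4}\}.$$
Integrating with respect to $r^2\in[0,1]$, we obtain
$$\sum_T\frac{\|V_T\|_2^2}{1+|T|}\le X+\xi,\qquad \xi=\frac{4k\log(e\kappa)}a.\tag{6}$$

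**Step 3: stability bounds $X$.** Since $\|W-f\|^2\le k$, we have $\|W\|^2-k\le2\langle W,f\rangle$. Since $f_\emptyset=0$, we have $\sum_T(1+|T|)\|f_T\|_2^2\le2\mathcal E$. Cauchy–Schwarz and (6) give
$$X\le2\,\mathbb E\langle V,f\rangle\le2\sqrt{2\mathcal E(X+\xi)}.$$
It follows that
$$X\le8\mathcal E+\sqrt{8\mathcal E\xi}\le8\mathcal E+6\big(k\mathcal E\log(e\kappa)\big)^{1/3}.$$
Substituting in (5) proves the theorem. ∎

### Proof of Theorem 3.2(a)

Use the table with $N=2$, and let $\varepsilon_i=1$ if $U_i=1$ and $\varepsilon_i=-1$ otherwise. The unused entry of each row is independent of $W$. Hence, for any attack,
$$\mathrm{TPR}-\mathrm{FPR}=\frac1n\sum_i\mathbb E\big[\varepsilon_i\big(\phi(W,z_{i,1})-\phi(W,z_{i,2})\big)\big]\le\frac1n\sum_i\mathbb E\big|\mathbb E[\varepsilon_i\mid W,Z]\big|.$$
Pinsker's inequality and the independence of the $U_i$ give
$$\mathrm{Adv}_1^2\le\frac2n\sum_iI(U_i;W\mid Z)\le\frac2nH(W\mid Z).$$
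Entropy is subadditive over blocks and $\mathcal E$ is additive. By Theorem 3.4, Proposition B.1, concavity and (1),
$$H(W\mid Z)\le C\Big[\frac dk\log(2k)+n\mu^2+\Big(\frac{d^2n\mu^2}k\Big)^{1/3}\Big]\le Cn\Delta^2.\qquad∎$$

## D Proof of Theorem 3.3(a)

An entropy bound loses constant factors, so we compare the quantizer directly with a Gaussian channel. Fix $N\ge2$, and put $t=1/N$ and $\tau=\sqrt t$. In this section, asymptotic notation may depend on $N$ and $\gamma$.

For $b\in\{0,\dots,N\}$, a **$b$-list** is a tuple $L=(L_1,\dots,L_n)$ of subsets of $[N]$ of size $b$. Let $\mathrm{hit}(u,L)=\#\{i:u_i\in L_i\}$. For a Markov kernel $\nu$ from $\mathbb R^d$ to $b$-lists, define
$$\psi_\nu(u,x)=\frac1t\log\mathbb E\,e^{t\,\mathrm{hit}(u,L)},\qquad L\sim\nu(x+G),\quad G\sim\mathcal N(0,I_d).$$

Changing one coordinate of $u$ changes $\psi_\nu$ by at most $1$. The vector $t\nabla_x\psi_\nu$ is the mean of a law whose density with respect to $\mathcal N(0,I_d)$ is at most $e^{tn}$. That law has relative entropy at most $tn$, so its mean has norm at most $\sqrt{2tn}$. Therefore
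$$|\psi_\nu(u,x)-\psi_\nu(u,x')|\le\sqrt{2n/t}\,\|x-x'\|.\tag{7}$$

With $\nu_b$ ranging over kernels to $b$-lists, set
$$\mathcal V(f)=\sup_{\nu_0,\dots,\nu_N}\mathbb E\max_b\Big\{\psi_{\nu_b}(U,f(U))-\frac{\gamma nb}N\Big\}.$$
The theorem follows from the next two propositions.

**Proposition D.1.** *If $\sum_i\mathbb E_UD_i^2\le Nn$, then*
$$\mathcal V(f)\le\sum_i\mathbb E_U\,\delta_\gamma\Big(\frac{D_i}{\sqrt{1-\tau}}\Big)+\frac{\tau n}2+O(n^{3/4}).$$

**Proposition D.2.** *The family $\mathcal H$ and its weights can be chosen, depending only on $d$, so that the following holds when $n\ll d\ll n^2$. Let $\mathcal E(f)\le Nn$ and $W=\mathcal Q^\star(f(U))$. Assign to each codeword $c$ a size $b(c)$ and a $b(c)$-list $L(c)$. Uniformly over $f$ and the assignment,*
$$\mathbb E_U\Big[\mathrm{hit}(U,L(W))-\frac{\gamma nb(W)}N\Big]\le\mathcal V(f)+3tn+o(n).$$

*Proof of Theorem 3.3(a).* It suffices to consider a deterministic attack $\phi$. Put
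$$\alpha(c)=\mathbb E\phi(c,z_0),\qquad b(c)=\min\{N,\lceil N\alpha(c)+N^{2/3}\rceil+1\}.$$
Given $Z$, choose $L_i(c)$ of size $b(c)$, containing $\{a:\phi(c,z_{i,a})=1\}$ whenever this is possible.

Condition on $U$, $S$ and the seed. The other $N-1$ entries of row $i$ are independent samples from $P$. By Chebyshev's inequality, the containment fails for $c=W$ with probability at most $N^{-1/3}$. Also $\mathbb Eb(W)/N\le\mathrm{FPR}+3N^{-1/3}$. Thus
$$\mathrm{TPR}-\gamma\,\mathrm{FPR}\le\frac1n\mathbb E\Big[\mathrm{hit}(U,L(W))-\frac{\gamma nb(W)}N\Big]+\frac{1+3\gamma}{N^{1/3}}.$$
By (1), both propositions apply except on a set of tables of probability at most $\mu^2/N$. Hence
$$\mathrm{Adv}_\gamma\le\mathbb E\delta_\gamma\Big(\frac D{\sqrt{1-\tau}}\Big)+\frac\tau2+3t+\frac{\mu^2}N+\frac{1+3\gamma}{N^{1/3}}+o(1).$$
The first term is at most $\mathbb E\delta_\gamma(D)+\mu((1-\tau)^{-1/2}-1)$. Let $n\to\infty$ and then $N\to\infty$. ∎

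### Proof of Proposition D.1

We combine sequential posteriors, as used by Steinke et al. (2023), with reverse hypercontractivity, as used by Liu et al. (2020). Fix the kernels, and write $\psi_b(u)=\psi_{\nu_b}(u,f(u))$.

**Step 1: comparison with posterior lists.** Let $Y=f(U)+\sqrt{1-\tau}\,G$ and $L\sim\nu_b(Y+\sqrt\tau\,G')$. Let $L^*_{i,b}(y,u_{<i})$ consist of the $b$ most probable values of $U_i$ given $Y=y$ and $U_{<i}=u_{<i}$. Put
$$X_b=\sum_i\mathbf 1\{U_i\in L^*_{i,b}(Y,U_{<i})\},\qquad \bar X_b=\mathbb E[X_b\mid U].$$

Given $Y$, the list $L$ is independent of $U$. So the variable $\mathbf 1\{U_i\in L_i\}-\mathbf 1\{U_i\in L^*_{i,b}\}$, which lies in $[-1,1]$, has nonpositive mean given $(Y,L,U_{<i})$. Applying Hoeffding's lemma $n$ times,
$$\mathbb Ee^{\tau(\mathrm{hit}(U,L)-X_b)}\le e^{\tau^2n/2}.$$

For fixed $u$, apply (T2) to $F(x)=\mathbb E_{L\sim\nu_b(f(u)+x)}e^{\tau\,\mathrm{hit}(u,L)}$. Jensen's inequality gives $\mathbb EF(G)^\tau\ge e^{t\psi_b(u)}$. Since $X_b$ is a function of $(U,Y)$,
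$$\tau(\psi_b-\bar X_b)\le\mathbb E\Big[\log\mathbb E\big[e^{\tau(\mathrm{hit}-X_b)}\mid U,Y\big]\,\Big|\,U\Big]\le\log\mathbb E\big[e^{\tau(\mathrm{hit}-X_b)}\mid U\big].$$
Thus $\mathbb Ee^{\tau(\psi_b-\bar X_b)}\le e^{\tau^2n/2}$ for each $b$, and
$$\mathbb E\max_b(\psi_b-\bar X_b)\le\frac{\tau n}2+\frac{\log(N+1)}\tau.\tag{8}$$

**Step 2: removing one sample.** Define
$$q_{i,b}(u)=\mathbb P\big(u_i\in L^*_{i,b}(f^{-i}(u)+\sqrt{1-\tau}\,G,\,u_{<i})\big).$$
This list does not depend on $u_i$, so $\mathbb E_iq_{i,b}=b/N$. The Neyman–Pearson lemma, for two Gaussians whose means are at distance $D_i(u)$, gives
$$\bar X_b\le\sum_i\Big[\delta_\gamma\Big(\frac{D_i}{\sqrt{1-\tau}}\Big)+\gamma q_{i,b}\Big].\tag{9}$$

**Step 3: choosing the list size.** Let $\chi_b=\psi_b-\gamma nb/N$, and let $\pi(u)$ be the probability vector proportional to $\exp(n^{-3/4}\chi_b(u))$. Then
$$\max_b\chi_b\le\sum_b\pi_b\chi_b+n^{3/4}\log(N+1).\tag{10}$$

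Define $\pi^i$ in the same way, with $u_i$ replaced by $1$ and $f$ by $f^{-i}$. It does not depend on $u_i$. The softmax map is 2-Lipschitz from $\ell^\infty$ to $\ell^1$, so (7) gives
$$\|\pi-\pi^i\|_{\ell^1}\le2n^{-3/4}\big(1+D_i\sqrt{2n/t}\big).$$
We have $\mathbb E\sum_b\pi^i_b(q_{i,b}-b/N)=0$ and $\sum_i\mathbb ED_i\le n\sqrt N$. Therefore
$$\sum_i\mathbb E\sum_b\pi_b\,(q_{i,b}-b/N)\le\sum_i\mathbb E\|\pi-\pi^i\|_{\ell^1}=O(n^{3/4}).$$
Combining this with (8), (9) and (10) proves the proposition. ∎

### Proof of Proposition D.2

**Step 1: a net of procedures.** Choose $\epsilon=\epsilon(N)\in(0,1)$ with $\epsilon\log(eN/\epsilon)\le t^2/2$. The mean-zero functions $[N]^n\to\mathbb R^d$ of Hoeffding degree at most $\epsilon n$ form a space of dimension at most
$$d(eN/\epsilon)^{\epsilon n}\le de^{t^2n/2}.$$
Take a 1-net of its $L^2$ ball of radius $\sqrt{Nn}$. Let $\mathcal G_{n,N}$ consist of the sums of an element of this net and a constant from a set of representatives of a 1-net of $\mathbb R^d/\Gamma$. For $d\le n^2$,
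$$\log|\mathcal G_{n,N}|\le d\log(16\sqrt d)+de^{t^2n/2}\log(1+2\sqrt{Nn})=o(e^{t^2n}).\tag{11}$$

If $\mathcal E(f)\le Nn$, then $\|f-\mathbb Ef\|_2^2\le Nn$, and the part of $f$ above degree $\epsilon n$ has squared norm at most $N/\epsilon$. So there are $v\in\Gamma$ and $g\in\mathcal G_{n,N}$ with
$$\|f-v-g\|_2\le2+\sqrt{N/\epsilon}=O(1).\tag{12}$$
Both $\mathcal C$ and $\mathcal V$ are invariant under translation by $v$. Subtracting $v$ from $f$ and $W$, we may assume $v=0$.

**Step 2: one bound for all Gaussian attacks.** We use the log-optimal portfolio argument (Cover and Thomas, 2006, Chapter 16). Fix $g$ and $b$. As $\nu$ varies, the functions $\Psi_\nu(u)=e^{t\psi_\nu(u,g(u))}$ form a convex subset of $[1,e^{tn}]^{[N]^n}$. Let $\Psi^*_b$ maximize $\mathbb E\log\Psi(U)$ on its closure. Differentiating along the segment toward $\Psi_\nu$ gives
$$\mathbb E[\Psi_\nu/\Psi_b^*]\le1\qquad\text{for every }\nu.\tag{13}$$

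Set $w_{g,b}=\max\{t^{-1}\log\Psi_b^*,\ nb/N\}$. The two entries coincide for $b=0$ and $b=N$, and $(1-\gamma)nb/N$ is maximal at one of these endpoints. So the second entry does not affect $\max_b(w_{g,b}-\gamma nb/N)$, which is nonnegative. By (7) and (12),
$$\mathbb E\max_b\Big(w_{g,b}-\frac{\gamma nb}N\Big)\le\mathcal V(g)\le\mathcal V(f)+O(\sqrt n).\tag{14}$$

**Step 3: the test functions.** For $y\in\mathbb B(\mathbb Eg,3\sqrt d)$, define
$$h_{g,b}(y)=e^{-t^2n/8}\max_L\ \mathbb E\Big[\mathbf 1\{\|y-g(U)\|^2\le d+2t^2n\}\,e^{t(\mathrm{hit}(U,L)-w_{g,b}(U))}\Big],$$
where the maximum is over $b$-lists. Set $h_{g,b}=0$ elsewhere. For fixed $L$, the variable $\mathrm{hit}(U,L)$ is binomial with mean $nb/N\le w_{g,b}$. Hoeffding's lemma gives $h_{g,b}\le1$.

Let $\mathcal H$ be the family of all $h_{g,b}$, over all $n\ge1$, $N\ge2$, $0\le b\le N$ and $g\in\mathcal G_{n,N}$, with weights
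$$p_h=\frac{2^{-n-N}}{(N+1)|\mathcal G_{n,N}|}.$$
This family depends only on $d$.

The standard Gaussian density $\varphi_d$ satisfies
$$\mathbf 1\{\|x\|^2\le d+2t^2n\}\le(2\pi e)^{d/2}e^{t^2n}\varphi_d(x).$$
Apply (13) to the kernel that selects a maximizing list at each $y$. This gives $\int h_{g,b}\le(2\pi e)^{d/2}e^{t^2n}$. By Stirling's formula, $\Lambda(2\pi e)^{d/2}\le CM\sqrt d$. Hence (2) and (11) give, for all $g$ and $b$,
$$\sum_{c\in\mathcal C}h_{g,b}(c)\le e^{t^2n+o(n)}.\tag{15}$$

**Step 4: return to the quantizer.** Consider the event
$$B=\big\{\|W-g(U)\|^2\le d+2t^2n,\ \ \|W-\mathbb Eg\|\le3\sqrt d\big\}.$$
Since $\|W-f(U)\|\le\sqrt d$, (12) gives
$$\mathbb E\big(\|W-g(U)\|^2-d\big)_+=O(\sqrt d)=o(n),$$
$$\mathbb E\big(\|W-\mathbb Eg\|-\sqrt d\big)_+=O(\sqrt n)=o(\sqrt d).$$
These two estimates use $d\ll n^2$ and $d\gg n$ respectively. They show that $\mathbb P(B)\to1$ uniformly.

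Split the following expectation according to the value $c$ of $W$, and then drop the constraint $W=c$ from each term. By (15), for large $n$,
$$\mathbb E\Big[\mathbf 1_B\,e^{t(\mathrm{hit}(U,L(W))-w_{g,b(W)}(U))}\Big]\le e^{t^2n/8}\sum_b\sum_ch_{g,b}(c)\le e^{2t^2n}.$$
Markov's inequality shows that $\mathrm{hit}(U,L(W))\le w_{g,b(W)}(U)+3tn$ with probability $1-o(1)$. Since $\mathrm{hit}\le n$ always, (14) completes the proof. ∎

## E Proofs of the lower bounds

### E.1 Two lemmas

The first lemma is a local form of the Lebesgue covering theorem and of Theorem 1.5 of Vander Woude et al. (2023).

**Lemma E.1.** *Let $Q:\mathbb R^k\to\mathbb R^k$ be measurable with countable range, with $\|Q(x)-x\|\le\sqrt k$ on $\mathbb B(0,3\sqrt k)$. For $0<r\le\sqrt k$, there is a ball of radius $r$ inside $\mathbb B(0,5\sqrt k)$ on which $Q$ takes at least $\max\{k+1,\ e^{r\sqrt k/3}\}$ values.*

*Proof.* For $x\in\mathbb B(0,2\sqrt k)$, let $F(x)$ be the average of $Q$ over $\mathbb B(x,r)$. Then $F$ is continuous and $\|F(x)-x\|\le\sqrt k$. For $\|y\|\le\sqrt k$, Brouwer's theorem applied to $x\mapsto y+x-F(x)$ shows that $y$ is in the image of $F$.

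Suppose $Q$ took at most $k$ values on each of these balls. The image of $F$ would then lie in countably many affine hyperplanes, which is impossible. This gives the first bound.

For the second, restrict the cells of $Q$ to $\mathbb B(0,3\sqrt k)$. Each has volume at most $\mathrm{vol}\,\mathbb B(0,\sqrt k)$. Put $\beta=r/\sqrt k\le1$. By the Brunn–Minkowski inequality, passing to the open $r$-neighborhood multiplies the volume of a cell by at least $(1+\beta)^k$. These neighborhoods lie in $\mathbb B(0,3\sqrt k+r)$. Some point therefore belongs to at least
$$\Big(\frac{1+\beta}{1+\beta/3}\Big)^k\ge e^{k\beta/3}$$
of them. ∎

**Lemma E.2.** *There are universal constants $c_1,n_0>0$ with the following property. Let $n\ge n_0$ and $2\le K\le e^{n/36}$. Suppose $Q$ takes $K$ distinct values on a ball $\mathbb B(x_0,r)$ with $r\le c_1\mu_0\sqrt{n/\log K}$. Then some symmetric, uniformly $\mu_0$-stable pair with outputs in this ball admits an attack with*
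$$\mathrm{FPR}=\tfrac12,\qquad \mathrm{TPR}\ge\tfrac12+c\sqrt{(\log K)/n}.$$

*Proof.* Choose $x_1,\dots,x_K$ in the ball with distinct images. Let $P$ be uniform on $[-1,1]^K$, and put $S_l=\sum_iz_{il}$ and $\zeta=4c_1\sqrt{n/\log K}$. Define
$$F_l=\min\Big\{1,\ \frac{(S_l-\max_{j\ne l}S_j)_+}\zeta\Big\},\qquad \mathcal A(S)=x_0+\sum_lF_l\,(x_l-x_0).$$
At most one $F_l$ is nonzero. Removing a sample changes at most two of them, each by at most $2/\zeta$. Hence $D\le4r/\zeta\le\mu_0$.

We use the standard estimates for maxima of independent random walks, valid for $2\le K\le e^n$:
$$\mathbb E\max_lS_l\ge c\sqrt{n\log K},\qquad \mathbb E\max_lS_l^2\le Cn\log K.$$

Let $B$ be the event that the two largest $S_l$ differ by less than $\zeta$. Let $l^*$ be the index of the largest, and put $T_l=\sum_i(1-z_{il}^2)/2$. For $z$ uniform on $[-1,1]$ and Lipschitz $g$, integration by parts gives $\mathbb E[zg(z)]=\mathbb E[(1-z^2)g'(z)/2]$. Therefore
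$$\zeta^{-1}\,\mathbb E[T_{l^*}\mathbf 1_B]=\sum_l\mathbb E[S_lF_l]\le\mathbb E\max_l|S_l|\le C\sqrt{n\log K}.$$
By Hoeffding's inequality, $\mathbb P(\min_lT_l<n/4)\le Ke^{-n/18}$. It follows that $\mathbb P(B)\le Cc_1+e^{-n/36}$.

The attack sets $\hat l=l$ if $W=Q(x_l)$, and $\hat l=1$ if there is no such $l$. It declares the test point $z$ a member with probability $(1+z_{\hat l})/2$. Its FPR is $1/2$ and its TPR is $1/2+\mathbb ES_{\hat l}/(2n)$. Outside $B$ we have $\hat l=l^*$, so
$$\mathbb ES_{\hat l}\ge\mathbb E\max_lS_l-2\sqrt{\mathbb P(B)\,\mathbb E\max_lS_l^2}\ge c\sqrt{n\log K}$$
when $c_1$ is small and $n_0$ is large. ∎

### E.2 The correlation attack and Theorem 3.3(b)

Let $d\ge2$, and let $P$ be uniform on the sphere of radius $\mu$. Let $\Pi$ be the projection onto $[-R,R]^d$. For $\theta$ in this cube, the procedure
$$\mathcal A_\theta(S)=\Pi\Big(\theta+\sum_iz_i\Big)$$
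is uniformly $\mu$-stable. For a threshold $y$, use the attack
$$\phi(W,z)=\mathbf 1\big\{\sqrt d\,\langle W-\theta,z\rangle>y\mu\|W-\theta\|\big\}.$$
If $\omega$ is uniform on the unit sphere, then $\mathrm{FPR}\le\mathbb P(\sqrt d\,\omega_1>y)$.

It suffices to bound the TPR on average over $\theta$. Draw the coordinates of $\theta$ independently with density $R^{-1}\cos^2(\pi x/(2R))$ on $[-R,R]$. The Fisher information matrix is $(\pi/R)^2I_d$. A shift of norm $\mu$ therefore changes this prior by at most $\pi\mu/(2R)$ in total variation.

Put $\theta'=\theta+z_1$. Writing $\mathcal M$ for the quantizer or the randomized map, we have $W-\theta=V+z_1$, where
$$V=\mathcal M\Big(\Pi\Big(\theta'+\sum_{i\ge2}z_i\Big)\Big)-\theta'.$$
At a cost of $\pi\mu/(2R)$ in the TPR, we may draw $\theta'$ from the prior, independently of the data. Then $V$ is independent of $z_1$. Moreover, $\|V\|$ is at most the error of $\mathcal M$ plus $\|\sum_{i\ge2}z_i\|$, and the latter has mean square at most $n\mu^2$.

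**Finite-sample bound.** Let $\mathcal M$ be a quantizer, and take $\mu\le1$, $n\le d$ and $y=0$. With probability at least $3/4$, $\|V\|\le3\sqrt d$. The density of $\omega_1$ is at least $c\sqrt d$ on $[0,1/(3\sqrt d)]$. Hence
$$\mathrm{TPR}\ge\mathbb P(\|V\|\omega_1+\mu>0)-\frac{\pi\mu}{2R}\ge\frac12+c\mu-\frac{\pi\mu}{2R}.$$
Taking $R$ to be a large universal constant gives, for some $\theta$,
$$\mathrm{Adv}_1\ge c\mu.\tag{16}$$

*Proof of Theorem 3.3(b).* Let $R\to\infty$. Since $n=o(d)$, there is $r=(1+o(1))\sqrt d$ such that $\|V\|\le r$ with probability tending to one. For a fixed direction of $V$, the angle between $V+z_1$ and $z_1$ is nondecreasing in $\|V\|$. Thus, with $e_1$ the first basis vector,
$$\mathrm{TPR}\ge\mathbb P\Big(\sqrt d\,\frac{r\omega_1+\mu}{\|r\omega+\mu e_1\|}>y\Big)-o(1)=\Phi(\mu-y)-o(1).$$
Also $\mathrm{FPR}\le\Phi(-y)+o(1)$. Optimizing over $y$ concludes. ∎

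### E.3 Proof of Theorem 3.2(b)

We may assume $\mu\le1$, since the class of stable pairs grows with $\mu$ and $\Delta\ge1$ at $\mu=1$. We also enlarge $n_0$ so that $n_0\ge36$.

**Small $n$.** Suppose $n<n_0$. Lemma E.1 gives two points at distance at most $\mu$ with different quantizations. Let $P$ be uniform on $\{0,1\}$. Output the first point if all samples equal $1$, and the second otherwise. Declare membership when the first point was output and the test point is $1$. The advantage is $2^{-n-1}\ge c$.

From now on $n\ge n_0$. Inequality (16) gives the first term of $\Delta$.

**Combining blocks.** Put $J=d/k$ and $\mu_0=\mu/\sqrt J$. Suppose Lemma E.2 applies in every block with the same $K$. Take the product of the $J$ distributions, and run each block procedure on its own component of the data. The resulting procedure is uniformly $\mu$-stable.

The $J$ decisions of the block attacks are independent, both for the test point $z_1$ and for $z_0$. The total variation distance between $\mathrm{Bin}(J,\frac12+\epsilon)$ and $\mathrm{Bin}(J,\frac12)$ is at least $c\min(1,\epsilon\sqrt J)$. Thresholding the sum of the decisions therefore gives
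$$\mathrm{Adv}_1\ge c\min\Big\{1,\sqrt{\frac{J\log K}n}\Big\}.\tag{17}$$

**Third term.** By Lemma E.1 with small $r$, we may take $K=\min\{k+1,\lfloor e^{n/36}\rfloor\}$. Then (17) gives the third term, truncated at $1$.

**Second term.** Let
$$a=c_2\min\{n,(kn\mu_0^2)^{1/3}\},\qquad r=3a/\sqrt k,$$
where $c_2\le1/36$ and $9c_2^3\le c_1^2$. Since $n\mu_0^2=nk\mu^2/d\le k$, we have $r\le\sqrt k$. The choice of $c_2$ also gives $r\le c_1\mu_0\sqrt{n/a}$.

If $a\ge\log2$, Lemmas E.1 and E.2 apply with $K=\lfloor e^a\rfloor$, and $\log K\ge a/2$. If $a<\log2$, the choice made for the third term already has $\log K\ge a$. Finally,
$$\sqrt{\frac{Ja}n}=\sqrt{c_2}\,\min\Big\{\sqrt J,\ \Big(\frac{\mu d}{n\sqrt k}\Big)^{1/3}\Big\}.$$
So (17) gives the second term, truncated at $1$. The best of the three constructions has advantage at least $c\min(1,\Delta)$. ∎

### E.4 Proof of Theorem 3.3(c)

Put $q=\lfloor\mu\sqrt d/6\rfloor$. For large $d$, Lemma E.1 provides a ball of radius $\mu/2$ on which the quantizer takes at least $2^q$ values. Assign to the subsets of $[q]$ points of this ball with distinct quantizations.

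Let $P$ be uniform on $[q]$, and let $\mathcal A$ output the point assigned to the set of observed values. The ball has diameter $\mu$, so $\mathcal A$ is uniformly $\mu$-stable. The released model identifies the observed set. Testing whether the test point belongs to this set gives $\mathrm{TPR}=1$ and $\mathrm{FPR}\le n/q\to0$. ∎
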